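\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Counting fixed points of random Boolean networks:\\
average-case hardness and a sharp threshold for two-input rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computational cost of counting the fixed points of a random
Boolean network of $N$ genes, of which a fraction $\alpha<1$ is regulated.
For two-input rules, of XOR type with probability $x$ and of AND-OR type
otherwise, we prove a transition at $4\alpha^2(1-x)=1$. Below this line a
polynomial-time algorithm finds, with high probability, the number of fixed
points divided by its mean up to an exponentially small error. It is exact if
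$x\le 2/5$. Above the line, reaching an error $\exp(-N^\eta)$ with high
probability is \#P-hard under randomised reductions, for every $\eta>0$.
Hardness extends to any number of inputs and to every rule distribution that
is invariant under negations and permutations and contains an unbalanced rule
and a non-affine rule, provided that a branching number defined by belief
propagation exceeds one. The proof hides a worst-case computation in a network
that is statistically indistinguishable from a random one.
\end{abstract}

\maketitle

\section{Introduction}

A genome can sustain many stationary patterns of expression. In Kauffman's
Boolean description of gene regulation \cite{Kauffman} these patterns are the
fixed points of a network of logical rules, and a basic question about a given
network is how many it has.

Correale, Leone, Pagnani, Weigt and Zecchina \cite{CLPWZ} treated this question
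as a random constraint satisfaction problem. They introduced pruning procedures
that isolate a {\it computational core}, found with belief propagation that the
entropy of fixed points is $(1-\alpha)\ln2$, and located a clustering transition
by the cavity method. Their aim was to separate simple from complex regulation.
Later work compared belief propagation with exhaustive enumeration and computed
second moments \cite{LPPZ,MTBD}, or related the geometry of fixed points to the
performance of solvers \cite{KBZ}. These studies leave open whether any part of
the phase diagram is hard for {\it every} efficient algorithm.

In the worst case, counting fixed points is \#P-hard \cite{HK}. For some
counting problems such hardness passes to random instances. Examples are the
permanent \cite{Lipton,GS}, the Sherrington--Kirkpatrick partition function
\cite{GK} and small cliques in random hypergraphs \cite{BBB}. These reductions
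randomise the whole instance along an algebraic curve, which requires numerical
weights or a counting polynomial of low degree. A sparse Boolean network offers
neither.

Here we show that counting fixed points to high precision is \#P-hard on typical
networks, and for the two-input ensemble of Ref.~\cite{CLPWZ} we find exactly
where this hardness begins. We hide a small circuit in a large random network.
To be invisible, its wires must consist mostly of typical genes, which damp the
signal and exchange it with the rest of the network. We undo the damping by
extrapolating in the bias of a few small modules. We make the exchange harmless
by letting the circuit run a secure multiparty computation.

Several tools are borrowed. Interpolation through a family of gadgets goes back
to Valiant \cite{Valiant}, and the comparison of planted and random ensembles by
a second moment is standard \cite{AC}. Our decoder is a linear-programming form
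of the Berlekamp--Welch algorithm, in the spirit of Ref.~\cite{AK}. The use of
secure computation to protect circuits against probing and tampering comes from
Refs.~\cite{ISW,IPSW}.

Section~\ref{sec:model} defines the model and states the results.
Section~\ref{sec:easy} treats the easy phase and Sec.~\ref{sec:hard} the hard
one. In Sec.~\ref{sec:K} we evaluate the hardness criterion for $K=2$ and for
larger $K$, and Sec.~\ref{sec:concl} lists open questions. Two moment
computations are given in the appendices.

\section{The model}
\label{sec:model}

The genes $1,\dots,N$ carry spins $s_i=\pm1$. Those in $A=\{1,\dots,M\}$, with
$M=\lfloor\alpha N\rfloor$ and $0<\alpha<1$, are {\it regulated}, and the others
are {\it external}. Each $a\in A$ independently draws a rule
$f_a:\{\pm1\}^K\to\{\pm1\}$ from a distribution $\pi$, and $K\ge2$ independent
uniform genes $a_1,\dots,a_K$. We say that slot $j$ of $a$ {\it reads} $a_j$,
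draw an arc $a_j\to a$, and write $f_a(s)=f_a(s_{a_1},\dots,s_{a_K})$. A fixed
point satisfies $s_a=f_a(s)$ for all $a\in A$.

We assume that $\pi$ is invariant under negating inputs, permuting inputs and
negating the output, and is not concentrated on constants. The number $\alpha$
and the values of $\pi$ are fixed rationals. The {\it two-input ensemble} has
$K=2$. Its rule is uniform on the two XOR-type functions with probability $x$,
and uniform on the eight AND-OR functions otherwise.

We normalise the number ${\cal N}_{\rm fp}$ of fixed points by its mean:
\begin{equation}
Z=2^{M-N}{\cal N}_{\rm fp}
 =\Big\langle\prod_{a\in A}\big(1+s_af_a(s)\big)\Big\rangle ,\qquad \E Z=1 .
\label{eq:Z}
\end{equation}
Brackets denote the uniform average over spins. Belief propagation predicts
$Z=1$. The letters $C,c$ denote positive constants depending only on the
ensemble, and ``whp'' means with probability tending to one.

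We say that {\it counting is hard} if there is $p_0>0$ with the following
property. Suppose that, for some $\eta>0$ and all large $N$, a randomised
polynomial-time algorithm returns $Y$ with $|Y-Z|\le\exp(-N^\eta)$ with
probability at least $1-p_0$, taken over the network and its own random choices.
Then ${\rm P}^{\#{\rm P}}={\rm BPP}$. In particular this applies to algorithms
that return ${\cal N}_{\rm fp}$ exactly whp.

\begin{theorem}
\label{th:two}
Consider the two-input ensemble.
\begin{itemize}
\item[(a)] If $4\alpha^2(1-x)<1$, a deterministic polynomial-time algorithm
returns $Y$ with $|Y-Z|\le e^{-cN}$ whp. If also $x\le2/5$, then $Y=Z$ whp.
\item[(b)] If $4\alpha^2(1-x)>1$, counting is hard.
\end{itemize}
\end{theorem}

For example, when the ten rules are equally likely, exact counting passes from
polynomial to \#P-hard at $\alpha=\sqrt5/4$. The line is none of those found in
Ref.~\cite{CLPWZ}, although it starts from their leaf-removal threshold
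$\alpha=1/2$ at $x=0$. For $x<2\sqrt3-3$ it precedes their propagation threshold
$\alpha=1/(1+x)$, so counting becomes hard before an extensive computational
core exists. For $x\ge3/4$ every $\alpha<1$ falls under (a), including the
values at which they find clustering.

To state the general criterion, extend each rule multilinearly to $[-1,1]^K$.
A rule is {\it unbalanced} if $f(0)\ne0$. It is {\it affine} if it is, up to
sign, a product of some of its inputs, possibly none. Forward belief propagation
is the recursion
\begin{equation}
m_v^{(0)}=0,\qquad
m_v^{(r+1)}=\begin{cases}
f_v\big(m^{(r)}_{v_1},\dots,m^{(r)}_{v_K}\big)&v\text{ regulated},\\
0&v\text{ external}.\end{cases}
\end{equation}
Run it on the {\it ideal tree}, in which each vertex is independently regulated
with probability $\alpha$ and then has a rule drawn from $\pi$ and $K$ new
vertices as inputs. Passing from $r$ to $r+1$ replaces the zeros at depth $r$ by
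independent centred variables. The root value $m^{(r)}$ is therefore a bounded
martingale and has a limit $m$. With independent copies $m_j$ of $m$, put
\begin{equation}
\lambda=\alpha K\,\Prob\big(\partial_1f(m_2,\dots,m_K)\ne0\big).
\end{equation}
This is the mean number of genes that respond at first order, however weakly,
to a given gene.

\begin{theorem}
\label{th:gen}
Suppose that $\pi$ gives positive probability to an unbalanced rule and to a
non-affine rule. If $\lambda>1$, counting is hard.
\end{theorem}

\section{Feedback loops and the easy phase}
\label{sec:easy}

Expanding Eq.~(\ref{eq:Z}) gives
\begin{equation}
Z=\sum_{T\subseteq A}Z_T,\qquad
Z_T=\Big\langle\prod_{a\in T}s_af_a(s)\Big\rangle .
\end{equation}
The $Z_T$ are orthogonal random variables, because the output signs are
independent and symmetric. The next lemma holds for every ensemble and is proved
in App.~\ref{app:replica}. It refines the bound $\E Z^2\le C$ obtained for two
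inputs in Ref.~\cite{LPPZ}.

\begin{lemma}
\label{lem:tail}
There is $z>1$ such that $\sum_Tz^{|T|}\,\E Z_T^2\le C$, uniformly for $M/N$ in
a neighbourhood of $\alpha$.
\end{lemma}

The rest of this section proves Theorem~\ref{th:two}(a). Put
$\alpha_\wedge=\alpha(1-x)$ and $\alpha_\oplus=\alpha x$. Let $\beta$ be the
unique root in $[0,1]$ of $\beta=\alpha_\wedge+\alpha_\oplus\beta^2$, and let
\begin{equation}
\lambda_0=2(\alpha_\wedge+\alpha_\oplus\beta)
=1+2\alpha_\wedge-\sqrt{1-4\alpha_\wedge\alpha_\oplus}\,.
\end{equation}
Then $\lambda_0-1$ has the sign of $4\alpha^2(1-x)-1$. We assume $\lambda_0<1$.

\subsection{The algorithm}

Suppose that $Z_T\ne0$, and expand the rules into monomials. Some term survives
the average. So we can choose slots of the genes in $T$, including both slots of
each XOR gene, such that the genes of $T$ are read an odd number of times and
all others an even number of times. Call the graph formed by the chosen arcs a
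{\it witness}. Each of its vertices has an outgoing arc, and those with exactly
one belong to $T$.

Take a component of a witness and strip vertices of degree one until none is
left. The stripped trees are directed towards what remains, so the remainder has
no sink and all stripped vertices are in $T$. Cutting a stripped tree at the
first AND-OR genes met from its root leaves a {\it certificate}: a binary tree
of XOR genes with AND-OR genes as leaves, possibly a single leaf.

We now count such structures. A shape with $v$ genes and $e$ arcs, with slots
specified, has expected number of embeddings at most $N^{v-e}$ times its weight.
The weight has a factor $\alpha_\wedge$ or $\alpha_\oplus$ for each gene whose
type is specified. Certificates have total weight $\beta$. A gene of the
remainder with one incoming and one outgoing arc is either of AND-OR type, or of
XOR type with a certificate on its other slot. Its total weight is $\lambda_0$.
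An unbranched path of the remainder has no sink, hence at most one source, so
these paths have bounded total weight.

If the {\it excess} $e-v$ equals $r\ge1$, the remainder has $j\le2r$ branch
vertices joined by $j+r$ unbranched paths. The expected number of such
remainders, with certificates along the paths, is at most
\[
N^{-r}\sum_{j\le2r}\frac{(Cj^2)^{j+r}}{j!\,(j+r)!}\le(C'r/N)^r .
\]
The sum over $1\le r\le\delta N$ is $o(1)$ for a small constant $\delta$. The
excess of a component is at most $|T|$. Thus whp all components of all witnesses
with $|T|\le\delta N$ have excess zero.

In such a component every gene has exactly one outgoing arc. It therefore starts
a {\it lasso}, that is, a directed walk stopped at its first repeated gene. All
but two of the XOR genes on the lasso carry disjoint certificates. The expected
number of lassos of length $j$ with these certificates is at most
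$Cj\lambda_0^j$. So whp none is longer than
$k=\lfloor\frac12\log_2\ln N\rfloor$.

Let $U$ be the set of regulated genes that start any lasso of length at most
$k$. Since $\E|U|\le\sum_{j\le k}j2^j=o(\ln N)$, whp $|U|\le\ln N$. In that case
the algorithm computes
\begin{equation}
Y=\Big\langle\prod_{a\in U}\big(1+s_af_a(s)\big)\Big\rangle
 =\sum_{T\subseteq U}Z_T
\label{eq:Y}
\end{equation}
by enumerating at most $3\ln N$ spins, and otherwise it returns zero. We have
shown that whp $Z-Y=\sum_{|T|>\delta N}Z_T$. By orthogonality and
Lemma~\ref{lem:tail}, this sum has second moment at most $Cz^{-\delta N}$.
Markov's inequality gives $|Y-Z|\le e^{-cN}$ whp.

\subsection{Leaf removal and the exact count}

Declare the regulated genes active and the others inactive. In each round,
deactivate a gene if no active gene reads it. Also deactivate an XOR gene if one
of its slots reads an inactive gene that no other slot of an active gene reads.
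By the parity conditions on a witness, a set $T$ with $Z_T\ne0$ stays active
forever. It suffices to show that whp fewer than $\delta N$ genes do so.

A fixed number of rounds depends only on bounded neighbourhoods. These converge
to those of a tree in which each gene has Poisson numbers of further AND-OR and
XOR readers, with means $2\alpha_\wedge$ and $2\alpha_\oplus$. On this tree, let
$u$ be the probability that a gene which is held active keeps an active reader
forever. Let $w$ be the probability that a gene with one reader held active
either stays active or keeps a second active reader. Independence of subtrees
gives
\begin{equation}
u=1-e^{-2u(\alpha_\wedge+\alpha_\oplus w)},\qquad
1-w=(1-u)(1-\alpha_\wedge-\alpha_\oplus w^2).
\end{equation}
The expected fraction of surviving genes is at most $u+o(1)$.

Suppose that $u>0$. Since $-\ln(1-u)>u+u^2/2$ and $\lambda_0<1$, the first
equation gives $u<4\alpha_\oplus(w-\beta)$. The second then gives
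\[
0<w-\beta\le\alpha_\oplus(1+\beta)(w-\beta)+u(1-\beta)
<\alpha_\oplus(5-3\beta)(w-\beta).
\]
For $x\le2/5$ we have $\beta\ge\alpha_\wedge\ge3\alpha_\oplus/2$ and
$\alpha_\oplus<1/\sqrt{15}$. Hence
$\alpha_\oplus(5-3\beta)\le5/\sqrt{15}-3/10<1$, a contradiction. So $u=0$, and
Markov's inequality completes the proof of Theorem~\ref{th:two}(a).

\section{The hard phase}
\label{sec:hard}

We now prove Theorem~\ref{th:gen}. Let $F:\{\pm1\}^r\to\{\pm1\}$ be given by a
Boolean circuit, with $\Delta=\langle F\rangle\ne0$, so that
$|\Delta|\ge2^{-r}$. Finding the sign of $\Delta$ is PP-hard, and
${\rm P}^{\rm PP}={\rm P}^{\#{\rm P}}$. We shall find this sign in randomised
polynomial time, using an algorithm that approximates $Z$ on random networks.

\subsection{Correlations in the background}

Let $R$ be the largest integer with $K^{R+1}\le N^{1/20}$, and write
$m_v=m_v^{(R)}$. For a set $T$ of external genes and any genes $v_1,\dots,v_j$,
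define
\begin{equation}
\Gamma(T;v_1,\dots,v_j)=\Big\langle\prod_{a\in A}\big(1+s_af_a(s)\big)
\prod_{w\in T}s_w\prod_{i=1}^j(s_{v_i}-m_{v_i})\Big\rangle .
\end{equation}
With $T=\emptyset$ and $j=0$ this is $Z$. Every further spin costs a power of
$N$, whether or not the fixed points are clustered.

\begin{lemma}
\label{lem:corr}
There is $0<\sigma\le1/30$ with the following property for large $N$. Take a
random network with $N-O(\sqrt N)$ genes, of which $M-O(\sqrt N)$ are regulated,
and let the $v_i$ be independent uniform genes. If $1\le|T|+j\le N^\sigma$, then
$\E\,\Gamma(T;v_1,\dots,v_j)^2\le N^{-4\sigma(|T|+j)}$.
\end{lemma}

The proof is in App.~\ref{app:replica}.

\subsection{A circuit that tolerates defects}

The correlations in Lemma~\ref{lem:corr} can still be far larger than
$|\Delta|$. We need a circuit in which defects produce only {\it relative}
errors.

Consider acyclic circuits with three kinds of {\it elements}. Each has a kernel
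$\kappa({\rm out}\,|\,{\rm in})$. A random bit has kernel $1/2$. A NAND gate has
the indicator of its truth table. A {\it test} has no output, and its kernel is
the value of its input spin. The {\it value} of the circuit is the product of
the kernels summed over all spins. Put
$\|\kappa\|=\max_{\rm in}\sum_{\rm out}|\kappa|$. For arbitrary real kernels the
modulus of the value is at most the product of the norms.

\begin{lemma}
\label{lem:mpc}
From $F$ one can construct in polynomial time a circuit of bounded fan-out with
value $\Delta$ and the following property. If any $j$ kernels are replaced by
real kernels $\kappa_1,\dots,\kappa_j$, the value has modulus at most
$2^j|\Delta|\prod_i\|\kappa_i\|$.
\end{lemma}

\begin{proof}
We use the theorem of Ben-Or, Goldwasser and Wigderson \cite{BGW}, proved in
full in Ref.~\cite{AL}, over a field of characteristic two and with broadcast
implemented by deterministic Byzantine agreement \cite{GM}. Given a circuit that
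maps the inputs of $k$ parties to their outputs, it provides in polynomial time
a polynomial-time protocol over private channels with the following guarantee.
Let an adversary control a fixed set of fewer than $k/3$ parties and behave
arbitrarily. Then its output and the honest outputs have exactly the same joint
law as for some {\it ideal} adversary. An ideal adversary chooses the inputs of
its parties without seeing the others, and learns only its parties' outputs,
while the honest parties receive their correct outputs.

Take $k=3r+1$. Party $i$ inputs uniform strings $u_i\in\{\pm1\}^r$ and
$\rho_i\in\{\pm1\}^{k-1}$. Let $u$ and $\rho$ be the coordinatewise products of
these strings over all parties. The outputs are $o_i=\rho(i)$ for $i<k$ and
$o_k=F(u)\prod_{i<k}\rho(i)$. Write the protocol as a NAND circuit in which each
element belongs to one party, and attach a test to each $o_i$. The value is
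$\E\prod_io_i=\Delta$.

For $j>r$ the bound holds because $2^j|\Delta|\ge1$. Let $j\le r$, and scale the
new kernels to norm one. Such a kernel is implemented by drawing the output with
probability proportional to $|\kappa|$ and recording a weight in $[-1,1]$. Let
the adversary control the owners of the changed elements, act in this way, and
output the product $\omega$ of its weights and of its unchanged tests. The value
is $\E[\omega\prod_{\rm honest}o_i]$. In the ideal setting $u$ is uniform and
independent of $\omega$ and the controlled outputs jointly. The value thus
equals $\Delta\,\E[\omega\prod_{\rm controlled}o_i]$, whose modulus is at most
$|\Delta|$.
\end{proof}

Let $n\ge r$ be the number of elements of this circuit, which we may assume to
be large, and put $\eps=n^{-2}$. We take $N=n^{C_0}$. The integer $C_0$ is
chosen last, and is large in terms of the ensemble and of $\eta$.

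\subsection{Wires made of typical genes}

A multilinear function $h$ of some spins defines the kernel $(1+sh)/2$ for an
output spin $s$, even if $|h|>1$. Composing such kernels along a tree amounts to
substituting the functions into one another. We therefore describe pieces of
network by their functions.

A {\it module} is a finite tree of rules from the support of $\pi$. Its leaves
are input terminals or external genes of its own, and its function is the mean
of its output given the terminals. By the symmetry of $\pi$ we may negate its
inputs and its output.

\begin{lemma}
\label{lem:mod}
The following modules exist.
\begin{itemize}
\item[(i)] Contractions $y\mapsto\pm y_*+b(y\mp y_*)$, with $0<b<1$ and
$y_*\ne0$.
\item[(ii)] A multiplier $(y,z)\mapsto\mu_0+\mu_1y+\mu_2z+\mu_3yz$, with
$\mu_3\ne0$.
\item[(iii)] For each $Q$, a family of $Q$ coins. These are modules without
terminals, of the same shape, with $O(\ln Q)$ genes and with distinct means.
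\end{itemize}
\end{lemma}

\begin{proof}
An external gene and an unbalanced rule give modules without terminals whose
means are $0$ and $\pm\nu$, with $\nu\ne0$. A non-zero polynomial of degree at
most two in each variable is non-zero at some point with coordinates in
$\{0,\pm\nu\}$.

Let $f$ be non-affine. For some variable $y$ we have $f=f_0+yf_1$, where $f_0$
and $f_1$ are non-zero polynomials in the other variables, since otherwise $f$
is a monomial. Feed the other slots with means at which $f_0f_1\ne0$. As
$|f_0|+|f_1|\le1$, this gives (i) after adjusting signs. Also, $f$ has a
non-zero mixed second derivative, which gives (ii) in the same way.

A chain of contractions started at an external gene has mean
$(1-b)y_*\sum_i\pm b^i$, with signs of our choice. Fix $d$ with $b^d<1/2$.
Varying only every $d$-th sign gives distinct means, which proves (iii).
\end{proof}

A {\it segment} is a directed path of $\ell$ genes. Each reads its predecessor
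in one slot, and its other $K-1$ slots are {\it side slots}. When means are
substituted in the side slots, each gene has a slope. The segment then has a
function $y\mapsto B'+By$, where $B$ is the product of the slopes and
$|B'|+|B|\le1$. In an {\it ideal segment} the rules are independent with law
$\pi$, and the side means are independent copies of $m^{(R)}$ on the ideal tree.

Let $g$ be the probability that one slope of an ideal segment has modulus at
least $\theta$. Since $\lambda>1$ and $m^{(R)}\to m$, we can fix $\theta>0$ and
$\lambda_1>1$ such that $\alpha Kg\ge\lambda_1$ for large $N$. Take
$\ell=\lfloor\gamma\ln N\rfloor$, with $\gamma>0$ so small that $\theta^\ell$
and $K^{-\ell}$ both exceed $N^{-\sigma/8}$.

Draw one ideal segment conditioned on all slopes having modulus at least
$\theta$, and call its total slope $B_0$. A segment is {\it acceptable} if all
its slopes have modulus at least $\theta$ and $|B/B_0-1|\le\eps^2$. The possible
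values of $B_0$ lie in $O(\ell/\eps^2)$ intervals with endpoint ratio
$1+\eps^2$. So with probability $1-O(\ell\eps)$ the interval containing $B_0$ has
conditional probability at least $\eps^3$. We assume this from now on. The
probability $p$ that an ideal segment is acceptable then satisfies
\begin{equation}
p\ge\eps^3g^\ell\ge2N^{-\sigma/2}.
\label{eq:p}
\end{equation}

A {\it repeater} consists of three parts in series. The first is a multiplier
whose second input is a coin of mean $t$. The second is an acceptable segment.
The third is a chain of $h$ contractions towards $y_*$, where $h$ is the least
integer with $b^h\le\eps^2$. Actual coins have $|t|\le1$, but we shall evaluate
all formulas at
\begin{equation}
t_*=-\frac{1+\eps}{b^hB_0\mu_3},\qquad |t_*|\le N^{\sigma/2}.
\end{equation}
There the function of every repeater is
\begin{equation}
y\mapsto y_*-(1+\eps)(y+\mu_2/\mu_3),
\label{eq:rep}
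\end{equation}
up to $O(\eps^2)$ in each coefficient. A {\it line} is a series of
$\Theta(1/\eps)$ repeaters and $O(1)$ further contractions and negations.

\begin{lemma}
\label{lem:line}
At $t=t_*$, any fixed affine function with rational coefficients and non-zero
slope is realised by a line up to $O(\eps)$. Every stretch of the line between
two repeaters has a kernel of bounded norm.
\end{lemma}

\begin{proof}
The map (\ref{eq:rep}) has slope $-(1+\eps)$ and fixed point $y_1+O(\eps)$,
where $y_1=(y_*-\mu_2/\mu_3)/2$. A series of $O(1/\eps)$ repeaters differs by
$O(\eps)$ from the corresponding iterate of this map, so it has bounded
coefficients. Even numbers of repeaters realise
$E_\kappa(y)=y_1+\kappa(y-y_1)$ for any fixed $\kappa\ge2$.

One of the two contractions, say $J$, has a fixed point $y_2\ne y_1$. We have
\[
E_{\kappa'}J^jE_\kappa(y)=y_1+\kappa\kappa'b^j(y-y_1)+\kappa'(1-b^j)(y_2-y_1).
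\]
This gives any positive slope. With slope one and $j$ large, it gives all
translations in an interval $I$ of any desired length. Conjugation by negation
gives those in $-I$, and composition gives those in $I-I$. One more negation
gives negative slopes.
\end{proof}

We can now build the circuit of Lemma~\ref{lem:mpc}.
\begin{itemize}
\item A random bit is an external gene.
\item A NAND gate, with function $1-(1+y)(1+z)/2$, is a multiplier with a line
on each input and on its output. This is possible because the multiplier equals
$\mu_3(y+\mu_2/\mu_3)(z+\mu_1/\mu_3)$ plus a constant.
\item A test of the spin $o$ is a multiplier whose output returns to its first
input through a line realising the identity. Summing over this feedback loop
gives the factor $1+\mu_1+\mu_3z$. We feed the second input through a line
realising $z=(o-1-\mu_1)/\mu_3$, so that the factor is $o$.
\end{itemize}
At $t=t_*$ every element has its intended kernel up to $O(\eps)$ in norm.

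Call the resulting graph the {\it pattern}. Genes in segments are {\it public}
and all others are {\it private}. The pattern has $D=O(n^3)$ repeaters. We take
a family of $Q=4D$ coins, with means $t_1,\dots,t_Q$, and use copies of one coin
in all repeaters. The number $P$ of pattern genes is $O(n^3\ln N)$, so
$KP\le N^{\sigma/2}$.

\subsection{Hiding the pattern}

We generate networks $G_1,\dots,G_Q$ as follows.
\begin{enumerate}
\item Place the pattern genes at uniformly random distinct positions, regulated
genes inside $A$ and external genes outside.
\item On the non-private genes draw a random network $G_0$, the
{\it background}, in which the public genes count as external. Compute its
marginals $m_v$.
\item Give each public gene a rule drawn from $\pi$ and a uniformly chosen slot
for its predecessor. Let its side slots read uniform non-private genes.
Independently for each segment, condition on its being acceptable when the
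marginals of $G_0$ are substituted in the side slots.
\item Give the private genes their prescribed rules and inputs. Using coin $i$
yields $G_i$.
\end{enumerate}
Only the last step depends on $i$. Private genes are read only along the arcs of
the pattern, while public genes may be read by any gene of the background. Let
$\hat p$ be the probability, given $G_0$, that an unconditioned segment in step
3 is acceptable.

\begin{lemma}
\label{lem:hide}
Whp $\hat p\ge p/2$. Uniformly in $i$, the law of $G_i$ is within $o(1)$ in
total variation of the law of the random network.
\end{lemma}

The proof is in App.~\ref{app:hide}, and it is where $\lambda_1>1$ is used. By
Eq.~(\ref{eq:p}), rejection sampling performs step 3 in polynomial time whp. If
it does not, we abandon the run.

\subsection{Reading the answer}

A coin influences the rest of the network only through the mean of its output.
Hence $Z(G_i)={\cal Z}(t_i)$ exactly, for a single polynomial ${\cal Z}$ of
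degree at most $D$.

\begin{lemma}
\label{lem:read}
Whp ${\cal Z}(t_*)=\Delta\,\big(Z(G_0)+o(1)\big)$.
\end{lemma}

\begin{proof}
Number the side slots, and let slot $i$ read the gene $v_i$. In
Eq.~(\ref{eq:Z}), average the factors of the pattern over the private spins.
The result is multilinear in the public spins and the side inputs, regarded as
separate variables. Expanding it in the $s_w$ and the $s_{v_i}-m_{v_i}$ gives
\begin{equation}
{\cal Z}(t_*)=\sum_{T,I}\Phi_{T,I}\;\Gamma\big(T;(v_i)_{i\in I}\big).
\label{eq:exp}
\end{equation}
Here $T$ runs over sets of public genes, $I$ runs over sets of side slots, and
$\Gamma$ refers to $G_0$.

The coefficient $\Phi_{\emptyset,\emptyset}$ is the value of the circuit built
above. Write each of its $n$ kernels as the intended one plus an error, expand,
and apply Lemma~\ref{lem:mpc}. This gives
\[
|\Phi_{\emptyset,\emptyset}-\Delta|\le\big((1+C\eps)^n-1\big)|\Delta|
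=o(|\Delta|).
\]

To obtain $\Phi_{T,I}$, multiply the kernel of each $w\in T$ by $s_w$ and
differentiate with respect to the side inputs in $I$. All derivatives of a rule
are bounded by one, so an altered segment still has norm at most one. By
Lemma~\ref{lem:line}, an element with $j\ge1$ altered segments has norm at most
$(C|t_*|)^j\le N^{\sigma j}$. At most $k=|T|+|I|$ segments are altered. Treating
the other elements as before, we find
\[
|\Phi_{T,I}|\le2\,(2N^\sigma)^k\,|\Delta| .
\]

The genes $(v_i)_{i\in I}$ belong to at most $k$ segments. When $\hat p\ge p/2$,
their conditional law given $G_0$ has density at most
$(2/p)^k\le N^{\sigma k/2}$ with respect to the uniform law. On this event
Lemma~\ref{lem:corr} bounds the expectation of $|\Gamma|$ by
$N^{-7\sigma k/4}$. There are at most $(KP)^k\le N^{\sigma k/2}$ pairs $(T,I)$
of size $k$. The terms of Eq.~(\ref{eq:exp}) with $k\ge1$ therefore have total
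expected modulus at most
$2|\Delta|\sum_{k\ge1}(2N^{-\sigma/4})^k=o(|\Delta|)$. Markov's inequality
finishes the proof.
\end{proof}

Run the supposed algorithm on $G_1,\dots,G_Q$, with answers $Y_i$, and put
$\xi=2^{-\lfloor N^\eta\rfloor}$. By Lemma~\ref{lem:hide} and Markov's
inequality, with probability at least $1-4p_0-o(1)$ we have
$|Y_i-{\cal Z}(t_i)|\le\xi$ for all but $D$ indices. Assume that this holds.

By linear programming, find a monic polynomial $L$ of degree $D$ with
coefficients bounded by $2^D$, and a polynomial $W$ of degree at most $2D$, such
that
\[
|W(t_i)-Y_iL(t_i)|\le2^D\xi\qquad(1\le i\le Q).
\]
A solution exists: let $L$ vanish at $D$ of the $t_i$, including the bad ones,
and take $W={\cal Z}L$. For any solution, $|W-{\cal Z}L|\le(D+2)2^D\xi$ at $3D$
or more points. The $t_i$ are dyadic rationals with $O(\ln n)$ digits, so they
are $n^{-C}$ apart. By Lagrange interpolation the coefficients of $W-{\cal Z}L$
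are at most $\xi n^{CD}$. Long division by the monic $L$ enlarges them by a
factor $e^{O(D^2)}$ at most. Hence the quotient of $W$ by $L$ takes at $t_*$ a
value $V$ with
\[
|V-{\cal Z}(t_*)|\le\xi\,e^{O(D^2+D\ln N)}=o(|\Delta|),
\]
provided that $C_0\ge7/\eta$.

By Lemma~\ref{lem:tail} and the Paley--Zygmund inequality, $Z(G_0)\ge1/2$ with
probability at least some $c_1>0$ that depends only on the ensemble. Also
$Z(G_0)\ge0$ always. Take $p_0=c_1/20$. For large $n$, Lemma~\ref{lem:read}
gives
\[
\Prob(V/\Delta\ge1/3)\ge3c_1/4,\qquad \Prob(V/\Delta\le-1/4)\le c_1/4 .
\]
Repeat the whole procedure independently $n$ times, and let $V_+$ and $V_-$ be
the upper and lower $c_1/2$-quantiles of the results. Whp $V_++V_-$ has the sign
of $\Delta$. This proves Theorem~\ref{th:gen}.

\section{The branching number for $K=2$ and beyond}
\label{sec:K}

Let $\bar K$ be the mean number of inputs on which a rule really depends. We
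first note that
\begin{equation}
|m|<1\ \text{almost surely, if every rule depends on at least two inputs and }
\alpha\bar K<2 .
\label{eq:free}
\end{equation}
Indeed, $|f(m_1,\dots,m_K)|=1$ requires that $f$ become constant when the inputs
with $|m_j|=1$ are substituted. Given that $j$ relevant inputs are of this kind,
that has probability $0$ for $j=0$ and, by symmetry, at most $1/2$ for $j=1$. It
thus has probability at most $j/2$ in all cases. So $\rho=\Prob(|m|=1)$
satisfies $\rho\le\alpha\bar K\rho/2$, which forces $\rho=0$.

\subsection{$K=2$}

Suppose that $\lambda_0>1$. Then $x<1$, and AND-OR rules are unbalanced and
non-affine. To prove Theorem~\ref{th:two}(b) it remains to show that
$\lambda>1$. The derivative $\partial_1f$ is $\pm(1\pm m_2)/2$ for an AND-OR
rule and $\pm m_2$ for an XOR rule. By Eq.~(\ref{eq:free}),
\[
\lambda=2\big(\alpha_\wedge+\alpha_\oplus\Prob(m\ne0)\big).
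\]

Assume that $\lambda\le1$, and let $\zeta$ be the probability that $m$ is not a
dyadic rational. Such a value requires a slot $j$ with $m_j$ non-dyadic and
$\partial_jf\ne0$. Each slot has this property with probability
$\lambda\zeta/2$, and both have it with probability $\alpha\zeta^2$. Hence
$\zeta\le\lambda\zeta-\alpha\zeta^2$, and $\zeta=0$.

The mean of an AND-OR gene is then $\pm(2p_1p_2-1)$ with dyadic
$p_1,p_2\in(0,1)$. It cannot vanish, since $p_1p_2$ has denominator at least
four. Consequently $\Prob(m\ne0)$ solves the equation defining $\beta$, and
$\lambda=\lambda_0>1$. This contradiction proves Theorem~\ref{th:two}(b).

\subsection{General $K$}

A rule is {\it unate} if it is monotone in each input, so that each regulator is
an activator or a repressor. Threshold rules and nested canalising rules are
unate.

\begin{corollary}
(i) Suppose that all rules are unate and depend on at least two inputs, and that
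some rule is unbalanced. If $\alpha\bar K<1$, then ${\cal N}_{\rm fp}$ can be
computed exactly in polynomial time whp. If $1<\alpha\bar K<2$, counting is
hard.

(ii) For uniformly random truth tables, counting is hard if $\alpha K>2$.
\end{corollary}

\begin{proof}
(i) Discard the irrelevant slots. If $Z_T\ne0$, every gene of $T$ is read by a
gene of $T$, and so starts a lasso. For $\alpha\bar K<1$ the expected number of
lassos is at most $C\sum_jj(\alpha\bar K)^j<\infty$. So Eq.~(\ref{eq:Y}), with
$U$ the set of all regulated genes starting a lasso, is exact and whp takes
polynomial time. For the second claim, the derivative of a unate rule in a
relevant input does not vanish on $(-1,1)^{K-1}$. By Eq.~(\ref{eq:free}),
$\lambda=\alpha\bar K$. The rules are non-affine, so Theorem~\ref{th:gen}
applies.

(ii) Given $m_2,\dots,m_K$, the derivative $\partial_1f$ is a convex combination
of independent variables equal to $0,1,-1$ with probabilities
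$\frac12,\frac14,\frac14$. Condition on all but one variable of positive weight.
The derivative is then non-zero with probability at least $1/2$, so
$\lambda\ge\alpha K/2$.
\end{proof}

\section{Conclusion and outlook}
\label{sec:concl}

Unless ${\rm P}^{\#{\rm P}}={\rm BPP}$, the two-input phase diagram splits along
$4\alpha^2(1-x)=1$ into a region where fixed points can be counted efficiently
to high precision and a region where they cannot. The transition is governed by
the percolation of linear response, whose strength plays no role.

The hardness concerns high precision. By Lemma~\ref{lem:tail}, the terms $Z_T$
with bounded $|T|$ already give $Z$ to any fixed accuracy and confidence. Our
results also say nothing about the cost of finding one fixed point.

Three questions remain open. For $2/5<x<1$ we do not know whether the exact
count becomes hard before the line, through the exponentially small terms of
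extensive size. For larger $K$ we have not shown that $\lambda<1$ implies
tractability. Finally, ensembles with only balanced rules, such as majority of
three, have no biased coins and are not covered by Theorem~\ref{th:gen}.

\appendix

\section{Two-replica computations}
\label{app:replica}

Let $\hat f(I)$ be the coefficients of the multilinear polynomial $f$, and put
$S(q)=\sum_I\E\hat f(I)^2q^{|I|}$. Then $S(1)=1$ and $S(0)<1$. For two
configurations $s,s'$, put $\tau_v=s_vs'_v$ and let $q(\tau)$ be the mean of the
$\tau_v$. The sign symmetries give $\E f_a(s)=0$ and
$\E f_a(s)f_a(s')=S(q(\tau))$.

For $0<\bar\alpha<1$, let $q_*$ be the least root in $[0,1]$ of
$q=\bar\alpha S(q)$. The chord of $\bar\alpha S$ from $q_*$ to $1$ has slope at
most $\bar\alpha$. By convexity, so does every chord from $q_*$ within $[0,1]$.
For $q<0$ we have $S(q)\ge S(0)+q$. Together these facts give
\begin{equation}
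|q-\bar\alpha S(q)|\ge(1-\bar\alpha)|q-q_*|\qquad(-1\le q\le1).
\label{eq:gap}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tail}}

With $\tau$ uniform,
\[
\sum_Tz^{|T|}\,\E Z_T^2
=\Big\langle\prod_{a\in A}\big(1+z\tau_aS(q(\tau))\big)\Big\rangle .
\]
Fix a value $q$ and put $y=zS(q)$. If $|y|\le1$, the contribution of
$q(\tau)=q$ is the probability of this event for independent spins with mean $y$
on $A$ and mean zero elsewhere. The sum of the external spins equals $j$ with
probability at most $CN^{-1/2}e^{-cj^2/N}$. Applying Hoeffding's inequality to
the other spins bounds the contribution by
$CN^{-1/2}\exp(-cN(q-yM/N)^2)$. Take $z$ so close to one that
$\bar\alpha=zM/N$ stays below one. By Eq.~(\ref{eq:gap}), these bounds have a
bounded sum over $q$.

If $|y|>1$, use $|1+y\tau_a|\le z(1+\tau_a/y)$. Since
$|S(q)|\le1-(1-S(0))(1-|q|)$, this case forces $|q|\ge(1+\alpha)/2$ when $z$ is
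close to one. Hoeffding's inequality bounds the contribution by $Cz^Ne^{-cN}$,
with $c$ independent of $z$. This is exponentially small for $z$ close to one.
\qed

\subsection{Proof of Lemma~\ref{lem:corr}}

Now let $q_*$ refer to $\bar\alpha=\alpha$. Weight the law of the network and of
two uniform configurations by $\prod_a(1+s_af_a(s))(1+s'_af_a(s'))$. The
resulting measure has mass $\E Z^2\le C$. The quantity $\E\Gamma^2$ is the
integral under this measure of
\[
X^j\prod_{w\in T}\tau_w,\qquad
X=\text{the mean over all genes $v$ of }(s_v-m_v)(s'_v-m_v).
\]

The pair $(s,s')$ has density $\prod_a(1+\tau_aS(q(\tau)))$. Call it
{\it typical} if the frequency of each value $(e,e')$ of $(s_v,s'_v)$ is within
$CN^{-1/3}$ of $1/4$ among external genes, and of $(1+ee'S(q_*))/4$ among
regulated genes. On $\{q(\tau)=q\}$ the density is that of a product measure.
Outside mass $Ce^{-cN^{1/3}}$ the frequencies are within $N^{-1/3}$ of their
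means under that measure. In that case $|q-\alpha S(q)|=O(N^{-1/3})$, and
Eq.~(\ref{eq:gap}) shows that the pair is typical. Summing over $q$, atypical
pairs have mass at most $\exp(-N^{1/4})$.

{\it The factor $X$.} On the ideal tree of depth $R$, give the vertices at depth
$R$ independent pairs of unbiased spins with correlation $q_*$. Give the other
external vertices independent uniform pairs, and apply the rules. The pair at
every vertex then has correlation $q_*$, and correlation $S(q_*)$ given that the
vertex is regulated. Each spin at the root has mean $m^{(R)}$ given the tree.
Hence
\[
\E(s-m^{(R)})(s'-m^{(R)})=q_*-q_R,\qquad q_R=\E(m^{(R)})^2 .
\]
Since $q_0=0$ and $q_{r+1}=\alpha S(q_r)$, the bound on chords gives
$0\le q_*-q_R\le\alpha^R$.

Condition the weighted measure on a typical pair. The regulated genes are then
independent. The rule and inputs of $a$ have their original law, conditioned on
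producing $(s_a,s'_a)$. This event has probability bounded below, because
$0\le S(q_*)<1$. The same conditioning describes the ideal tree read from the
root. So each step of an exploration towards the inputs follows the ideal law up
to $O(N^{-1/3})$ in total variation, and hits any given gene with probability
$O(1/N)$.

Explore to depth $R$ from $\lceil N^{1/10}\rceil$ independent uniform genes in
turn. Each exploration sees at most $N^{1/20}$ genes. Given the earlier ones, it
has the ideal law up to $O(N^{-1/4})$. By Azuma's inequality the sample mean of
$(s_v-m_v)(s'_v-m_v)$ is within $2N^{-1/40}$ of $q_*-q_R$. By Hoeffding's
inequality it is within $N^{-1/40}$ of $X$. Each statement fails with
probability $O(\exp(-cN^{1/20}))$. So for small $\sigma$ we have
$|X|\le N^{-5\sigma}$ outside mass $\exp(-N^{1/25})$.

{\it The factor $\prod\tau_w$.} External genes are exchangeable, so we may
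average this factor over all sets $T$ of the given size $k$. For a typical pair
and complex $\zeta$ with $|\zeta|=N^{-2/3}$,
\[
\Big|\prod_{w\ \rm external}(1+\zeta\tau_w)\Big|
\le\exp\Big(|\zeta|\,\Big|\sum_w\tau_w\Big|+N|\zeta|^2/2\Big)\le C .
\]
By Cauchy's estimate, the sum over $T$ is at most $CN^{2k/3}$ in modulus. There
are at least $(cN/k)^k$ sets $T$, so the average is at most $N^{-k/4}$ for
$k\le N^\sigma$.

Finally, $|X|\le4$ always. Therefore
$\E\Gamma^2\le CN^{-k/4-5\sigma j}+C4^j\exp(-N^{1/25})$, which implies the
lemma. \qed

\section{Proof that the pattern is invisible}
\label{app:hide}

We prove Lemma~\ref{lem:hide} for a fixed coin.

\subsection{The likelihood ratio}

A {\it placement} $\psi$ consists of the positions in step 1 and the choice of
predecessor slots in step 3. For a random network, let $E_\psi$ be the event
that it has the arcs and private rules prescribed by $\psi$, and that no other
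slot reads a private gene. Its probability does not depend on $\psi$. Given
$E_\psi$, the network is distributed as in steps 2--4 without the conditioning.
Let $F_\psi\subseteq E_\psi$ be the event that all segments are also acceptable,
and put
\[
\Lambda=\mathop{\rm mean}_\psi\frac{{\bf 1}[F_\psi]}{\Prob(E_\psi)\,p^D}.
\]
The random ensemble weighted by $\Lambda$ is exactly the outcome of steps 1--4
weighted by $(\hat p/p)^D$.

Reveal up to $2D$ independent unconditioned segments on one background in turn,
together with the depth-$R$ trees behind their side slots. At most $N^{1/10}$
genes are seen. Given the earlier segments, each one is therefore ideal up to
$N^{-3/4}$ in total variation. By Eq.~(\ref{eq:p}),
$\E\hat p^{\,j}=(1+o(1))p^j$ for $j=D$ and $j=2D$. Thus $(\hat p/p)^D\to1$ in
mean square. This proves that $\hat p\ge p/2$ whp and that $\E\Lambda\to1$. It
remains to show that $\E\Lambda^2\le1+o(1)$, since then $\E|\Lambda-1|\to0$.

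\subsection{Two placements}

Take placements $\psi,\psi'$ with $E_\psi\cap E_{\psi'}$ non-empty. Their
{\it overlap} lists the pairs of pattern genes sent to the same gene and the
pairs of arcs sent to the same slot. It is a graph, say with $v$ genes and $e$
arcs. A shared gene is {\it plain} if it is public in both placements and its
incoming arc is shared. Let $u$ be the number of shared genes that are not
plain. Let $j$ be the number of segments, of either placement, that contain a
shared gene.

A prescribed arc has probability $1/N$, and a prescribed rule has probability
bounded below. The probability that no unprescribed slot reads any of $k\le2P$
given genes is $(1+o(1))e^{-\alpha Kk}$. Hence
\[
\Prob(E_\psi\cap E_{\psi'})\le(1+o(1))\,N^eC^u\,\Prob(E_\psi)^2 .
\]

Condition on both events. For segments with no shared gene, keep the requirement
of being acceptable. For the other $j$ segments, keep only the lower bound
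$\theta$ on the slope, once for each gene that is unshared or plain. These
requirements concern disjoint sets of unprescribed rules and slots. Check them
in turn by exploring as above. If an exploration meets either pattern or a gene
seen before, stop it and count the requirement as met. Using Eq.~(\ref{eq:p}),
we obtain
\[
\Prob(F_\psi\cap F_{\psi'}\,|\,E_\psi\cap E_{\psi'})
\le(1+o(1))\,p^{2D-j}g^{j\ell-v-u}
\le(1+o(1))\,p^{2D}\eps^{-3j}g^{-v-u}.
\]

Two uniform placements have a given overlap with probability at most
$(1+o(1))(\alpha KN)^{-v}C^u$, because a plain gene must match in both position
and slot. The contribution of this overlap to $\E\Lambda^2$ is therefore at most
$1+o(1)$ times
\begin{equation}
N^{e-v}\,\lambda_1^{-v}\,C^u\,\eps^{-3j}.
\label{eq:weight}
\end{equation}
This weight is at most the product of the weights of the connected components.
So $\E\Lambda^2\le(1+o(1))e^\Sigma$, where $\Sigma$ is the sum of
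(\ref{eq:weight}) over connected non-empty overlaps.

\subsection{Connected overlaps}

The pattern has bounded degrees. Call a connected component of its private genes
an {\it island}. An island has $O(\ln n)$ genes and is adjacent to $O(1)$
segments, and different islands are joined only through whole segments. A
connected subgraph with $v$ genes thus meets $O(1+v/\ell)$ islands and segments,
and it meets each segment in at most two pieces. Put $H=(1+v/\ell)\ln n$. In a
connected overlap, all but $O(H)$ genes are public in both placements and have
both of their arcs shared. Moreover $C^u\eps^{-3j}\le e^{CH}$.

A connected overlap is determined by one pair of genes and, for each gene in
breadth-first order, a record of which of its arcs are shared and how they are
paired. The records come from a bounded alphabet, and all but $O(H)$ of them are
the same. For any fixed $0<\zeta<1$, the number of connected overlaps with $v$
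genes is therefore at most
\[
P^2\sum_{i\le CH}\binom vi C^i\le P^2(1+\zeta)^v(C/\zeta)^{CH}.
\]
We choose $\zeta$ with $1+\zeta\le\lambda_1^{1/2}$.

Cutting every line of the pattern once leaves a forest. So $e-v+1$ is at most
the number of lines that the overlap traverses completely, which is
$O(v\eps/\ell)$. Thus $N^{e-v}\le N^{-1}e^{C\eps v}$. Altogether,
\[
\Sigma\le\frac{P^2n^C}{N}\sum_{v\ge1}
\Big(\lambda_1^{-1/2}\,e^{C\eps+C(\ln n)/\ell}\Big)^v .
\]
The constant $C$ does not depend on $C_0$, and
$(\ln n)/\ell\to1/(\gamma C_0)$. For large $C_0$ the series is bounded and the
prefactor tends to zero. Hence $\Sigma=o(1)$. \qed

\end{document}
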